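# How Many Genes Does Semi-soft Clustering Need? Worst-case Bounds for Weighted Gene Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-soft clustering of single cells begins with gene selection. We ask how few genes any selection rule can keep, even if it knows the $K$ cluster centers and may reweight the genes. Suppose that each cell mixes at most $s$ types and that $dK$ genes are kept, with $1\le d\le K/132$. We construct well-conditioned centers for which every such panel distorts some squared distance between expected profiles by a relative amount of order at least
$$d^{-1}\min\Big\{s,\ \sqrt{s\log(2+d/s)},\ \sqrt d\Big\}.$$
We prove a matching upper bound for all centers with a bounded restricted condition number. For arbitrary linearly independent centers, our upper bound matches when $s$ is bounded or $s\ge\log(2+d)$, and is within a factor $O(\log^{1/4}(2+d))$ otherwise. We also show that the purity scores of the SOUP algorithm need, in the worst case, order $K\min\{1/\rho,K\}$ genes to identify the pure cells. Here $\rho\le1/24$ is the relative diagonal gap of the type similarity matrix. All results concern population similarities.

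## 1 Introduction

A developing tissue may contain many cell types, yet an individual cell is usually passing between only a few of them. The SOUP algorithm of Zhu et al. (2018) describes such a tissue by assigning each cell a vector of proportions over $K$ types. It finds the pure cells from a similarity matrix and then uses them to place the transitional cells. Both steps are run on a selected list of genes, which is meant to retain the fine structure of the data.

How short can this list be? Some $K$ genes always keep the model identifiable, but they may badly distort the similarities. Spectral sparsification preserves every squared distance to relative error $\varepsilon$ with $O(K/\varepsilon^2)$ weighted genes (Batson et al., 2012). That guarantee covers cells that mix all $K$ types, so it makes no use of the fact that a transition involves few types.

In this paper we determine how the worst-case number of genes depends on the number $s$ of types that a cell may mix. For well-conditioned centers and small $\varepsilon$ there are three regimes, each capped at $K^2$.

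| Types per cell | Order of the number of genes |
|---|---|
| $s\le\log(1/\varepsilon)$ | $Ks/\varepsilon$ |
| $\log(1/\varepsilon)\le s\le\varepsilon^{-2}$ | $(K/\varepsilon)\sqrt{s\log(2+1/(s\varepsilon^2))}$ |
| $s\ge\varepsilon^{-2}$ | $K/\varepsilon^2$ |

The last two rows hold with no assumption on conditioning, and so does the first when $s$ is bounded. The main contribution is the middle row. Its logarithm cannot be removed, and it does not involve $K$, although a panel must serve all $\binom Ks$ possible transitions.

We first state the upper bound and outline its proof. Next we give an example that no selection rule can beat. A second example shows that the pure cell step of SOUP can require far more genes than identifiability does. Proofs are in the Supporting Information.

## 2 Method

### 2.1 Background

We use the model of Zhu et al. (2018). The expression matrix of $n$ cells and $p$ genes is $X=\Theta C^T+E$. The rows $\theta_i$ of $\Theta$ are probability vectors, called memberships, and the columns of $C\in\mathbb R^{p\times K}$ are the centers. The rows of $E$ are independent with mean zero. Throughout, $K\ge2$, the matrix $Z=C^TC$ is nonsingular, and every type has at least two pure cells. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

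A *panel* is a vector of weights $w\in\mathbb R_+^p$. Its size is its number of nonzero entries. The expected weighted similarity of distinct cells is
$$A_{ij}=\theta_i^TZ_w\theta_j,\qquad Z_w=C^T\mathrm{Diag}(w)C. \tag{1}$$
Ordinary selection has weights in $\{0,1\}$, so our lower bounds apply to it. The *distortion* of a panel is
$$\varepsilon_s(w)=\sup_{\theta\ne\theta'}\left|\frac{(\theta-\theta')^TZ_w(\theta-\theta')}{(\theta-\theta')^TZ(\theta-\theta')}-1\right|, \tag{2}$$
where $\theta,\theta'$ range over memberships with at most $s$ nonzero entries. The *restricted condition number* $\kappa$ is the least number such that $\sum_kZ_{kk}x_k^2\le\kappa\,x^TZx$ for all $2s$-sparse $x$.

Related selection problems have been studied in several settings. Batson et al. (2012) give a panel of size $m>K$ with
$$\big(1-\sqrt{K/m}\big)^2Z\preceq Z_w\preceq\big(1+\sqrt{K/m}\big)^2Z. \tag{3}$$
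Their method has been used to select features for $K$-means (Boutsidis & Magdon-Ismail, 2013; Cohen et al., 2015). For binary centers and $s=1$, Newman & Rabinovich (2010) obtain size $O(K/\varepsilon^2)$.

A dependence of $1/\varepsilon$ is known for graphs (Chu et al., 2018). When $C$ is the incidence matrix of an unweighted graph, Lau et al. (2024) preserve a list of $L$ vectors with $O(\varepsilon^{-1}K\log^3K\sqrt{\log(2+L/K)})$ rows. Our centers are not restricted to graphs, and our bounds contain no logarithm of $K$. Random projections preserve sparse vectors in far fewer dimensions (Baraniuk et al., 2008), but they require every gene to be measured.

### 2.2 Gene panels

**Theorem 1 (Upper bound).** *For every $C$, every $s\ge1$ and every integer $m\ge K$, there is a panel of size at most $m$ with*
$$\varepsilon_s(w)\lesssim\frac1d\min\Big\{\kappa s,\ s^{3/2},\ \sqrt{s\log(2+d/s)},\ \sqrt d\Big\},\qquad d=\frac mK.$$

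The last term follows from eq.(3), and the first from a standard discrepancy argument. The two middle terms require the following steps.

**Remove a fraction of the genes.** Following Reis & Rothvoss (2020), we repeatedly multiply the weights by $1+\xi_g$, where $|\xi_g|\le1$ and a fixed fraction of the $\xi_g$ equal $-1$. The vector $\xi$ is found by projecting a Gaussian vector onto a convex set (Rothvoss, 2017). As in Bansal et al. (2023), we discard directions of large variance and use the moment bounds of Bandeira et al. (2023).

**Project out a few types.** The main difficulty is cancellation. A few nearly dependent centers can span a direction far from each of them, and relative error must be controlled in that direction too. We project out the span of a small fraction of the centers and treat what remains. The removed part is a smaller problem, and the costs of the successive problems form a convergent series.

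**Count transitions in batches.** Specifying one transition takes about $s\log(K/s)$ bits. Specifying only the union of a large batch takes $O(s\log(2+d/s))$ bits per transition. Lemma S4 shows that, after a suitable projection, it is enough to know this union.

## 3 Results

### 3.1 Distances between transitional cells

Write
$$\varphi(s,d)=\min\Big\{s,\sqrt{s\log(2+d/s)},\sqrt d\Big\}.$$

**Theorem 2 (Lower bound).** *Let $K\le m\le K^2/132$ and $d=m/K$. There is a nonnegative $C$ with $I\preceq Z\preceq3I$ and $\kappa\le2$ such that, for every $s\ge1$, every panel of size at most $m$ has $\varepsilon_s(w)\gtrsim\varphi(s,d)/d$.*

In the example, each gene is expressed in at most two types. A small panel must omit all the genes shared between two sets of types, and cells that mix those types reveal the omission. The logarithm is the short side of an empty rectangle, found by the argument of Kővári et al. (1954).

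**Corollary 1 (Panel size).** *Let $\varepsilon>0$ be below a small absolute constant. Over centers with $\kappa\le2$, the worst-case size of the smallest panel with $\varepsilon_s(w)\le\varepsilon$ has order*
$$K\min\left\{\frac s\varepsilon,\ \frac{\sqrt{s\log(2+1/(s\varepsilon^2))}}{\varepsilon},\ \frac1{\varepsilon^2},\ K\right\}.$$
*The same holds without restriction on $\kappa$ if $s\ge\log(1/\varepsilon)$. It also holds without restriction on $\kappa$ for each fixed $s$, with constants depending on $s$.*

### 3.2 Pure cells

For a cell $i$, let $m_i=\max_{j\ne i}|A_{ij}|$. Its purity score is the average of $|A_{ij}|/m_j$ over the cells $j$ attaining this maximum. Define
$$\Delta(Z)=\min_{k\ne l}\big(Z_{kk}\wedge Z_{ll}-|Z_{kl}|\big).$$
Theorem S1 of Zhu et al. (2018) states that, if $Z$ is nonsingular and $\Delta(Z)>0$, exactly the pure cells have score one. The next result gives the number of genes needed to keep this conclusion.

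**Theorem 3 (Pure cells).** *Let $K\ge12$ and $0<\rho\le1/24$.*

*(a) If $\Delta(Z)\ge\rho\max_kZ_{kk}$, there is a panel of size $\lesssim K\min\{1/\rho,K\}$ with $Z_w$ nonsingular and $\Delta(Z_w)\ge\Delta(Z)/2$. Under this panel, exactly the pure cells have score one.*

*(b) There is a nonnegative $C$ with $Z$ nonsingular and $\Delta(Z)\ge\rho\max_kZ_{kk}$ such that every panel giving all pure cells score one has size $\gtrsim K\min\{1/\rho,K\}$.*

In the example for (b), each of at least $K/6$ types requires its own set of order $\min\{1/\rho,K\}$ genes. A much smaller panel therefore fails on a fixed fraction of the types.

## 4 Discussion

Limited mixing reduces the number of genes needed. Whatever the centers, $o(K/\varepsilon^2)$ genes suffice when $s=o(\varepsilon^{-2})$. Theorems 2 and 3 limit the worst-case gain of any rule, including rules that know $C$.

One range is not settled exactly. For ill-conditioned centers and $1\ll s\ll\log d$, Theorems 1 and 2 differ by a factor of order
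$$\min\Big\{\sqrt s,\sqrt{\log(2+d)/s}\Big\}\le\log^{1/4}(2+d).$$
Our upper bounds are existence statements for known centers. They do not address computing time, estimation of $C$, or the effect of reweighting on sampling noise.

# Supporting Information

## S1 Details of the panel construction

### S1.1 Tools

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\gamma$ be standard Gaussian in $\mathbb R^N$. The *width* of a set $\mathcal Y$ is $\mathbb E\sup_{y\in\mathcal Y}|\langle\gamma,y\rangle|$.

Fix a sufficiently small absolute constant $\eta>0$, and assume that $N$ exceeds a constant depending on $\eta$. A *partial coloring* is a point of $[-1,1]^N$ with at least $\eta N$ coordinates equal to $\pm1$.

**Lemma S1.** *Let $V$ be a subspace of dimension at most $\eta N$. Let $\mathcal B_\alpha$ be finitely many closed symmetric convex sets. If the probabilities $\mathbb P(\gamma\notin\mathcal B_\alpha)$ are each at most $1/2$ and sum to at most $\eta N/2$, then $V^\perp\cap\bigcap_\alpha\mathcal B_\alpha$ contains a partial coloring.*

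*Proof.* Symmetric convex sets are positively correlated under Gaussian measure (Royen, 2014). Hence the intersection has measure at least $e^{-\eta N}$. By Anderson's inequality, its section by $V^\perp$ has at least this Gaussian measure within $V^\perp$. Rothvoss (2017) proves that, for small $\eta$, every symmetric convex set of measure at least $e^{-\eta N}$ in a subspace of codimension at most $\eta N$ contains a partial coloring. □

The next lemma adapts Rothvoss's projection argument. It allows the exceptional subspace to vary with the constraint.

**Lemma S2.** *Let $\mathcal K\subset\mathbb R^N$ be compact, convex and symmetric, and let $t>0$. Suppose $\mathcal K$ is covered by at most $e^{\eta N}$ sets $V+\mathcal Y$, where each $V$ is a subspace of dimension at most $\eta N$ and each $\mathcal Y$ has width at most $t$. Then some partial coloring $\xi$ satisfies $|\langle\xi,\zeta\rangle|\le t/\eta$ for all $\zeta\in\mathcal K$.*

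*Proof.* Let $\xi$ be the projection of $\gamma$ onto
$$[-1,1]^N\cap\Big\{x:\sup_{\zeta\in\mathcal K}\langle x,\zeta\rangle\le t/\eta\Big\},$$
and put $y=\gamma-\xi$. Both sets have zero in their interior, so their normal cones add. Thus $y=\lambda\zeta+y'$, where $\lambda\ge0$, $\zeta\in\mathcal K$, and $y'$ is supported on $\{g:|\xi_g|=1\}$. Moreover $\lambda\langle\xi,\zeta\rangle=\lambda t/\eta$ and $\langle\xi,y'\rangle\ge0$. It follows that
$$0\le\lambda t/\eta\le\langle\xi,y\rangle\le|\gamma|^2/4.$$

Since $\mathbb E(|\gamma_1|-1)_+^2>1/10$, with probability at least $3/4$ we have both $|\gamma|^2\le4N$ and $|y|^2\ge N/10$. On this event,
$$\lambda\le\eta N/t,\qquad |y|\le2\sqrt N,\qquad\langle\gamma,y\rangle\ge N/10.$$
Suppose $\xi$ is never a partial coloring. On the same event, $y$ then lies in the deterministic set
$$\mathcal T=\{\lambda\zeta+y':\ 0\le\lambda\le\eta N/t,\ \zeta\in\mathcal K,\ y'\text{ is }\eta N\text{-sparse}\}\cap\{x:|x|\le2\sqrt N\}.$$
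Hence $\mathcal T$ has width at least $3N/40$.

On the other hand, each set $[0,\eta N/t]\cdot\mathcal Y$ has width at most $\eta N$. By Sudakov's inequality, it is covered by $e^{O(\eta N)}$ balls of radius $\sqrt{\eta N}$. There are at most $(e/\eta)^{\eta N}$ supports for $y'$. So $\mathcal T$ lies within $\sqrt{\eta N}$ of a union of $e^{O(\eta\log(1/\eta)N)}$ affine subspaces, each of dimension at most $2\eta N$.

In each subspace, the points of norm at most $3\sqrt N$ have a $\sqrt{\eta N}$-net of size at most $(1+6/\sqrt\eta)^{2\eta N}$. The usual bound for a finite Gaussian maximum now shows that $\mathcal T$ has width $O(N\sqrt{\eta\log(1/\eta)})$, with a constant independent of $\eta$. For small $\eta$ this is a contradiction. □

A *series* is a linear map $Y(\xi)=\sum_{g\le N}\xi_gB_g$ into the symmetric $K\times K$ matrices. Inside expectations, $Y$ means $Y(\gamma)$. Its adjoint is $Y^*(M)=(\operatorname{tr}B_gM)_g$. Define
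$$\Psi(M)=\mathbb E[YMY],\quad\sigma(Y)^2=\|\Psi(I)\|,\quad v(Y)=\max_{|\xi|\le1}\|Y(\xi)\|_F,\quad\tau(Y)^2=\mathbb E\|Y\|_F^2.$$
The map $\Psi$ preserves the semidefinite order and is self-adjoint for the trace inner product. Also $\operatorname{Var}(\operatorname{tr}YM)\le v^2\|M\|_F^2$, which gives $\|\Psi(xx^T)\|\le v^2|x|^2$.

For every integer $\ell\ge1$,
$$\big(K^{-1}\mathbb E\operatorname{tr}Y^{2\ell}\big)^{1/(2\ell)}\lesssim\min\big\{\sqrt\ell\,\sigma,\ \sigma+\ell^{3/4}\sqrt{\sigma v}\big\}. \tag{S1}$$
The first bound is the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991). The second is Theorem 2.7 together with Lemma 2.5 of Bandeira et al. (2023).

### S1.2 Reduction to one round

**Proposition S1.** *Let $r\ge1$ be an integer. Let $w$ have size $2N$ or $2N+1$, where $D=N/K$ exceeds a large absolute constant. For each of the following conclusions, there is a panel $w'$ with at least $\eta N/2$ fewer genes that satisfies it.*

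*(i) $|(Z_{w'}-Z_w)_{kl}|\lesssim D^{-1}\sqrt{(Z_w)_{kk}(Z_w)_{ll}}$ for all $k,l$.*

*(ii) $|x^T(Z_{w'}-Z_w)x|\lesssim D^{-1}r^{3/2}\,x^TZ_wx$ for all $r$-sparse $x$.*

*(iii) $|x^T(Z_{w'}-Z_w)x|\lesssim D^{-1}\sqrt{r\log(2+D/r)}\;x^TZ_wx$ for all $r$-sparse $x$.*

*Proof of Theorem 1.* If $d$ is bounded, the empty panel, which has distortion one, suffices. Otherwise take $r=2s$ and start from unit weights. Apply one part of Proposition S1 repeatedly until at most $m$ genes remain.

The values of $D$ decrease geometrically and stay $\gtrsim d$. Each error bound, multiplied by $\sqrt D$, is nonincreasing in $D$. So the sum $\delta$ of the errors is at most a constant times the bound at $D=d$. If $\delta\le1$, the compounded relative error is $O(\delta)$. In (i) this holds because the diagonal entries grow by at most a factor $e^\delta$. If $\delta>1$, use the empty panel.

Parts (ii) and (iii) thus give the two middle terms of the theorem. Part (i) gives a panel with
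$$|(Z_w-Z)_{kl}|\lesssim d^{-1}\sqrt{Z_{kk}Z_{ll}}\quad\text{for all }k,l. \tag{S2}$$
For $2s$-sparse $x$, Cauchy–Schwarz gives
$$\Big(\sum_k|x_k|\sqrt{Z_{kk}}\Big)^2\le2s\kappa\,x^TZx,$$
which yields the first term. Eq.(3) yields the last. □

In each part of the proposition, we choose $N$ genes and a partial coloring $\xi$ of them, and set $w'_g=(1+\xi_g)w_g$. Replacing $\xi$ by $-\xi$ if necessary, at least $\eta N/2$ weights vanish.

*Proof of Proposition S1(i).* This is the classical partial coloring argument for vectors of bounded length (compare Spencer, 1985). Ignore types with $(Z_w)_{kk}=0$, and put $a_{gk}=\sqrt{w_g}\,C_{gk}/\sqrt{(Z_w)_{kk}}$. Since $\sum_g|a_g|^2\le K$, we can choose $N$ genes of the panel with $|a_g|^2\le1/D$.

The vectors $\zeta_{kl}=(Da_{gk}a_{gl})_{g\le N}$ satisfy $\sum_{k,l}|\zeta_{kl}|^2\le N$. Let $V$ be spanned by those with $|\zeta_{kl}|^2>1/\eta$. For the others, impose $|\langle\xi,\zeta_{kl}\rangle|\le\sqrt{2/\eta}$. Chebyshev's inequality verifies the hypotheses of Lemma S1. □

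### S1.3 Successive projections

For (ii) and (iii), let $z_1,\dots,z_K$ be the columns of $Z_w^{1/2}$. For a set $R$ of types, let $P_R$ be the orthogonal projection onto $\operatorname{span}\{z_k:k\in R\}$. Define
$$\mathcal U=\{u:|u|\le1,\ P_Su=u\text{ for some }|S|\le r\},\qquad\mathcal M=\operatorname{conv}\{\pm uu^T:u\in\mathcal U\}.$$

Let $f_g=\sqrt{w_g}\,Z_w^{-1/2}C_{g\cdot}^T$, using the pseudoinverse if necessary. Then $\sum_gf_gf_g^T\preceq I$. Choose $N$ genes of the panel with $|f_g|^2\le1/D$, and set
$$Y_0(\xi)=D\sum_{g\le N}\xi_gf_gf_g^T.$$
This series has $\sigma(Y_0)^2\le D$ and $\tau(Y_0)^2\le N$. For $u=Z_w^{1/2}x$,
$$x^T(Z_{w'}-Z_w)x=D^{-1}u^TY_0(\xi)u,\qquad|u|^2=x^TZ_wx.$$
It therefore suffices to bound $|u^TY_0(\xi)u|$ on $\mathcal U$.

Put $q_j=64^{-(j+1)}$ and fix $J$ with $4^J\ge N$. Given matrices $Q_j$ with $\|Q_j\|\le1$ and $\|I-Q_j\|_F^2\le q_jK$, define
$$Y_{j+1}=Y_j-Q_j^TY_jQ_j=(I-Q_j)^TY_j+Q_j^TY_j(I-Q_j).$$
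The first expression gives $\sigma(Y_j)\le2^j\sqrt D$. The second gives $\tau(Y_{j+1})\le2\sigma(Y_j)\sqrt{q_jK}$. Hence $\tau(Y_j)\le4^{-j}\sqrt N$.

Let $V_j$ be spanned by the right singular vectors of $\xi\mapsto Y_j(\xi)$ whose singular values exceed $\nu_j=2^{-j}\sqrt{2/\eta}$. Then $\dim V_j\le4^{-j}\eta N/2$, so $V=\sum_{j<J}V_j$ has dimension at most $\eta N$.

Let $\bar Y_j$ be $Y_j/\nu_j$ composed with the projection onto $V_j^\perp$. This projection cannot increase $\mathbb EY_j^2$, so
$$v(\bar Y_j)\le1,\qquad\tau(\bar Y_j)^2\le N,\qquad\sigma(\bar Y_j)^2\le16^jD. \tag{S3}$$
Telescoping gives, for every $M\in\mathcal M$,
$$Y_0^*(M)\in V+\sum_{j<J}\nu_j\bar Y_j^*(Q_jMQ_j^T)+Y_J^*(M),\qquad|Y_J^*(M)|\le N^{-1/2}. \tag{S4}$$
Both $V_j$ and $\bar Y_j$ depend only on $Q_0,\dots,Q_{j-1}$. We may therefore choose $Q_j$ after seeing $\bar Y_j$.

### S1.4 Transitions among few types

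**Lemma S3.** *Let $v(Y)\le1$, $\tau(Y)^2\le N$ and $0<q\le1/2$. There are a matrix $Q$, with $\|Q\|\le1$ and $\|I-Q\|_F^2\le2qK$, and closed symmetric convex sets $\mathcal B_{kl}$ with the following properties. The probabilities $\mathbb P(\gamma\notin\mathcal B_{kl})$ are each at most $1/2$ and sum to at most $q^2\eta N/2$. On the intersection of the sets,*
$$\sup_{u\in\mathcal U}|(Qu)^TY(\xi)Qu|\lesssim r^{3/2}\sqrt{\log(1/q)}.$$

*Proof.* Let $R,R'$ be independent random sets, each containing every type independently with probability $q$. Write
$$P_{R\cup\{k\}}-P_{R\setminus\{k\}}=e_k(R)e_k(R)^T,$$
where $e_k(R)$ is zero or a unit vector. The matrix $F=\sum_k\mathbb E\,e_k(R)e_k(R)^T$ has trace at most $K$. Let $\Pi$ project onto its eigenspaces with eigenvalues at most $1/q$, and set $Q=\Pi(I-\mathbb EP_R)$. Then
$$\|I-Q\|_F^2=\|I-\Pi\|_F^2+\|\Pi\,\mathbb EP_R\|_F^2\le2qK.$$

Put $\ell=\lceil r\log(1/q)\rceil$, and define seminorms of $\xi$ by
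$$y_{kl}(R,R')=e_k(R)^T\Pi Y(\xi)\Pi e_l(R'),\qquad\|\xi\|_{kl}=\big(\mathbb E_{R,R'}\,y_{kl}^{2\ell}\big)^{1/(2\ell)}.$$
When $\xi=\gamma$, the variance of $y_{kl}$ given $R,R'$ is at most one. Let $\omega_{kl}\le1$ be its mean. Then
$$\sum_{k,l}\omega_{kl}=\mathbb E\operatorname{tr}\big[(\Pi F\Pi Y)^2\big]\le N/q^2,\qquad\mathbb E\|\gamma\|_{kl}^{2\ell}\le(2\ell)^\ell\omega_{kl}.$$
Take $\mathcal B_{kl}=\{\xi:\|\xi\|_{kl}\le2e^2\sqrt{\ell/\eta}\}$. Markov's inequality gives $\mathbb P(\gamma\notin\mathcal B_{kl})\le q^4\eta\,\omega_{kl}/2$, as required.

Now let $u\in\mathcal U$, with $P_Su=u$ and $S=\{k_1,k_2,\dots\}$ of size at most $r$. Put $T_i=\{k_1,\dots,k_{i-1}\}$. Adding these types to $R$ one at a time gives the orthogonal expansion
$$u-P_Ru=\sum_ia_i\,e_{k_i}(R\cup T_i),\qquad\sum_ia_i^2\le1.$$
Use this expansion for both $R$ and $R'$. By Cauchy–Schwarz,
$$|(Qu)^TY(\xi)Qu|^2\le\sum_{i,i'}\mathbb E\,y_{k_ik_{i'}}(R\cup T_i,R'\cup T_{i'})^2.$$
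The law of $(R\cup T_i,R'\cup T_{i'})$ has density at most $q^{-2r}$ with respect to that of $(R,R')$. By Jensen's inequality, each summand is at most
$$q^{-2r/\ell}\|\xi\|_{k_ik_{i'}}^2\lesssim\ell.$$
There are at most $r^2$ summands. □

*Proof of Proposition S1(ii).* Choose $Q_j$ by applying Lemma S3 to $\bar Y_j$ with $q=q_j/2$. Lemma S1 supplies a partial coloring $\xi\perp V$ in all the resulting sets. By eq.(S4),
$$\sup_{u\in\mathcal U}|u^TY_0(\xi)u|\lesssim1+\sum_j2^{-j}r^{3/2}\sqrt{j+1}\lesssim r^{3/2}.\qquad\square$$

### S1.5 Transitions among many types

Here the projection is allowed to depend on the matrix $M\in\mathcal M$ being tested.

**Lemma S4.** *Let $\Lambda\ge2$ be an integer, $v(Y)\le1$ and $\sigma(Y)^2\le r\Lambda$. Then $\mathcal M$ is a union of classes $\mathcal M_R$, indexed by sets with $|R|\le K/\Lambda$, such that for $Q=I-P_R$,*
$$\mathbb E\sup_{M\in\mathcal M_R}|\operatorname{tr}(YQMQ)|\lesssim\sqrt{r\log\Lambda}.$$

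*Proof.* If $K<r\Lambda^3$, use only $R=\emptyset$. The set $\mathcal U$ is a union of at most $(e\Lambda^3)^r$ balls of dimension at most $r$. Each has a $1/4$-net of size at most $9^r$, which controls quadratic forms up to a factor two. The bound for a finite Gaussian maximum finishes this case.

Otherwise put $b=\lfloor K/(r\Lambda^3)\rfloor\ge1$, so that $K/b\le2r\Lambda^3$.

*Step 1: choose the projection.* Write $M=\mathbb E[\epsilon uu^T]$ for a finitely supported random triple $(\epsilon,u,S)$ with $\epsilon=\pm1$, $|u|\le1$, $|S|\le r$ and $P_Su=u$. Put $\bar M=\mathbb E\,uu^T$.

A *batch* consists of $b$ independent triples. Let $T$ be the union of its sets $S$, and put $W=\mathbb EP_T$. We claim that, for some $R$ with $|R|\le K/\Lambda$, the projection $Q=I-P_R$ satisfies
$$\|Q\bar MQ\|_F^2\le3/b,\qquad\operatorname{tr}\big(\Psi(Q\bar MQ)\,QWQ\big)\le12r. \tag{S5}$$

Draw independent batches. Let $Q_{(a)}$ be the projection $I-P_R$ when $R$ is the union of the first $a$ batches. Choose $a$ uniformly from $\{1,\dots,\Lambda^2\}$. Then $|R|\le\Lambda^2br\le K/\Lambda$.

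For the first inequality, add the triples one at a time. If a new triple changes the projection from $Q$ to $Q'$, then $Quu^TQ\preceq Q-Q'$. Conditionally on the past,
$$\|Q\bar MQ\|_F^2=\mathbb E\operatorname{tr}(\bar MQuu^TQ)\le\mathbb E\operatorname{tr}\big(\bar M(Q-Q')\big).$$
The expectations of the right sides sum to at most $\operatorname{tr}\bar M\le1$, and the left side is nonincreasing along the sequence. Thus $\mathbb E\|Q_{(a)}\bar MQ_{(a)}\|_F^2\le1/b$ for every $a\ge1$.

For the second inequality, put $\Pi_a=Q_{(a)}-Q_{(a+1)}$. If $T$ comes from batch $a+1$, then $Q_{(a)}P_TQ_{(a)}\preceq\Pi_a$. So the expectation of the trace in eq.(S5) is at most
$$\Lambda^{-2}\,\mathbb E\sum_{a\le\Lambda^2}\operatorname{tr}\big(\Psi(\Pi_a)Q_{(a)}\bar MQ_{(a)}\big). \tag{S6}$$
Note that $\sum_a\Psi(\Pi_a)\preceq\sigma^2I$. Split the indices into $\Lambda$ consecutive groups of length $\Lambda$. For a fixed $u$ with $|u|\le1$ and a group beginning at $a_0$, write
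$$Q_{(a)}u=Q_{(a_0)}u-(Q_{(a_0)}-Q_{(a)})u.$$
The sum of $u^TQ_{(a)}\Psi(\Pi_a)Q_{(a)}u$ over this group is then at most
$$2\sigma^2+2\sigma^2\Lambda\,|(Q_{(a_0)}-Q_{(a_0+\Lambda)})u|^2.$$
The last projections are mutually orthogonal across groups, so the total is at most $4\sigma^2\Lambda$. Hence eq.(S6) is at most $4\sigma^2/\Lambda\le4r$.

By Markov's inequality, each condition in eq.(S5) fails with probability at most $1/3$. This proves the claim. Define $\mathcal M_R$ as the set of $M$ having a representation that satisfies eq.(S5). From now on, $R$ and $Q$ are fixed.

*Step 2: attach a norm to each possible union.* For $|T|\le br$, set
$$H=QP_TQ+\Lambda^{-1}I,\qquad G=H^{-1}+r^{-1}\Psi(H).$$
The form of $G$ is suggested by Lehner's formula (Bandeira et al., 2023, Lemma 2.4). For symmetric $L$, define
$$\|L\|_T=\|G^{1/2}LG^{1/2}\|_*+\sqrt b\,\|L\|_F,\qquad\Phi_T=\sup_{\|L\|_T\le1}\operatorname{tr}(YL).$$
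These objects do not depend on $M$.

We have $\|H\|\le2$, $\|G\|\le3\Lambda$ and $G^{-1}\preceq H$. The series $\tilde Y=G^{-1/2}YG^{-1/2}$ therefore has $v(\tilde Y)\le2$ and
$$\mathbb E\tilde Y^2\preceq G^{-1/2}\Psi(H)G^{-1/2}\preceq rI.$$

If $\|L\|_T\le1$, then $G^{1/2}LG^{1/2}$ has nuclear norm at most one and Frobenius norm at most $3\Lambda/\sqrt b$. By interpolation, its Schatten norm of order $2\ell/(2\ell-1)$ is at most $(3\Lambda/\sqrt b)^{1/\ell}$. Hölder's inequality gives
$$\mathbb E\Phi_T\le(9\Lambda^2K/b)^{1/(2\ell)}\big(K^{-1}\mathbb E\operatorname{tr}\tilde Y^{2\ell}\big)^{1/(2\ell)}.$$
Take $\ell=\lceil\log(r\Lambda)\rceil$. The first factor is bounded, because $9\Lambda^2K/b\le18r\Lambda^5$. If $\Lambda\ge r$, the first bound in eq.(S1) gives $\mathbb E\Phi_T\lesssim\sqrt{r\log\Lambda}$. If $\Lambda<r$, the second gives
$$\mathbb E\Phi_T\lesssim\sqrt r+r^{1/4}(\log r)^{3/4}\lesssim\sqrt r.$$

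Each $\Phi_T$ is a $b^{-1/2}$-Lipschitz function of $\gamma$, and there are at most $(2e\Lambda^3)^{br}$ sets $T$. Gaussian concentration yields
$$\mathbb E\max_T\Phi_T\le\max_T\mathbb E\Phi_T+\sqrt{2r\log(2e\Lambda^3)}\lesssim\sqrt{r\log\Lambda}. \tag{S7}$$

*Step 3: average over a fresh batch.* Fix $M\in\mathcal M_R$ and draw a new batch, with union $T$. Expectations in this step are over the batch. Put
$$x_i=Qu_i,\qquad L=b^{-1}\sum_{i\le b}\epsilon_ix_ix_i^T.$$
Then $\mathbb EL=QMQ$, and
$$\mathbb E\|L\|_F^2\le1/b+\|Q\bar MQ\|_F^2\le4/b.$$

Since $x_ix_i^T\preceq H$, we have $x_i^TH^{-1}x_i\le1$. Let $T'$ be the union of the other $b-1$ sets. Then
$$x_i^T\Psi(H)x_i=\operatorname{tr}\Big(\Psi(x_ix_i^T)\big[QP_{T'}Q+Q(P_T-P_{T'})Q+\Lambda^{-1}I\big]\Big).$$
The three terms are bounded as follows.

- The first has mean at most $12r$. This uses independence of $x_i$ and $T'$, the inequality $\mathbb EP_{T'}\preceq W$, and eq.(S5).
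- The second is at most $r$, since $\|\Psi(x_ix_i^T)\|\le1$ and $P_T-P_{T'}$ is a projection of rank at most $r$.
- The third is at most $\sigma^2/\Lambda\le r$.

Thus $\mathbb E\,x_i^TGx_i\le15$, and $\mathbb E\|L\|_T\le15+2=17$. For every value of $\gamma$, it follows that
$$|\operatorname{tr}(YQMQ)|\le17\max_T\Phi_T.$$
The right side does not depend on $M$, so eq.(S7) completes the proof. □

*Proof of Proposition S1(iii).* Let $\Lambda_j=64^{j+1}\lceil D/r\rceil$. By eq.(S3), Lemma S4 applies to $\bar Y_j$ with $\Lambda=\Lambda_j$.

Given $M\in\mathcal M$, choose $R_0,R_1,\dots,R_{J-1}$ successively so that $M$ belongs to the class of $R_j$ for $\bar Y_j$, and put $Q_j=I-P_{R_j}$. This is allowed because $\|I-Q_j\|_F^2\le|R_j|\le q_jK$. For $D\ge1/\eta$, the number of possible sequences is at most
$$\exp\Big(K\sum_jq_j\log(e/q_j)\Big)\le e^K\le e^{\eta N}.$$

A sequence determines $V$ and all the $\bar Y_j$. By eq.(S4), the vectors $Y_0^*(M)$ sharing a sequence lie in a set $V+\mathcal Y$, where $\mathcal Y$ has width
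$$\lesssim1+\sum_j2^{-j}\sqrt{r\log\Lambda_j}\lesssim\sqrt{r\log(2+D/r)}.$$
Apply Lemma S2 to $\mathcal K=Y_0^*(\mathcal M)$. □

## S2 Examples and remaining proofs

### S2.1 Distances between transitional cells

*Proof of Theorem 2.* Put $b=\lceil32d\rceil$, so that $32\le b\le K/4$. Form $\lfloor K/(4b)\rfloor$ blocks, each with $b$ left types and $b$ right types. Call the remaining types *isolated*; there are at least $2b$ of them.

Give every type a private gene with level one. For each left–right pair in a block, add a gene with level $b^{-1/2}$ in these two types and zero elsewhere. Each block of $Z$ is
$$\begin{pmatrix}2I&b^{-1}\mathbf 1\mathbf 1^T\\b^{-1}\mathbf 1\mathbf 1^T&2I\end{pmatrix}.$$
Hence $I\preceq Z\preceq3I$ and $\kappa\le2$.

There are at least $Kb/8\ge4m$ pair genes. In some block, a panel of size at most $m$ therefore omits at least three quarters of them. In that block, at least $b/2$ right types each have at least $b/2$ omitted pair genes. Set
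$$s'=\max\{1,\lfloor s/2\rfloor\},\qquad h_2=\min\{s',\lfloor b/8\rfloor\},\qquad h_1=\min\Big\{s',\Big\lfloor\log_4\frac b{2h_2}\Big\rfloor\Big\}.$$
Then $1\le h_1\le b/4$.

Choose $h_1$ distinct left types at random. For each of the right types just found, all the genes joining it to the chosen types are omitted with probability at least $((b/2-h_1)/b)^{h_1}\ge4^{-h_1}$. Since $4^{-h_1}b/2\ge h_2$, there are $h_1$ left types and $h_2$ right types that share no selected gene.

We have $\sqrt{h_1h_2}\gtrsim\varphi(s,b)\ge\varphi(s,d)$. Indeed, either $h_2=\lfloor b/8\rfloor\gtrsim b$, or $h_2=s'$ and $h_1\gtrsim\min\{s,\log(2+b/s)\}$.

Let $\alpha,\beta$ be the uniform memberships on these two sets of types. Let $\alpha',\beta'$ be uniform on disjoint sets of $h_1$ and $h_2$ isolated types. With $\Gamma=Z_w-Z$,
$$(\alpha-\alpha')^T\Gamma(\beta-\beta')=-1/b.$$

Suppose $s\ge2$. The vectors $x=\sqrt{h_1/2}\,(\alpha-\alpha')$ and $y=\sqrt{h_2/2}\,(\beta-\beta')$ are orthonormal. Each of $x\pm y$ sums to zero and has at most $s$ entries of either sign. Each is therefore a multiple of a difference allowed in eq.(2). Polarization gives
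$$2\sqrt{h_1h_2}/b=4|x^T\Gamma y|\le12\,\varepsilon_s(w).$$

If $s=1$, all four memberships are pure. Writing $\Gamma[x]=x^T\Gamma x$, we have
$$2/b=\big|\Gamma[\alpha-\beta']+\Gamma[\alpha'-\beta]-\Gamma[\alpha-\beta]-\Gamma[\alpha'-\beta']\big|\le24\,\varepsilon_1(w).$$
Since $b\le33d$, the theorem follows. □

*Proof of Corollary 1.* Let $d_*$ be the minimum of the first three terms in the braces. Then $\varphi(s,d_*)/d_*\asymp\varepsilon$. Since $\varphi(s,d)/\sqrt d$ is nonincreasing, changing $d$ by a constant factor absorbs the constants in Theorems 1 and 2. Theorem 1 thus gives size $O(Kd_*)$ in each stated case. Carathéodory's theorem for cones gives $Z_w=Z$ with at most $K(K+1)/2$ genes.

For the lower bound, apply Theorem 2 with $d$ a small multiple of $\min\{d_*,K\}$. This value is at least one when $\varepsilon$ is small and $K$ is large. For bounded $K$, it suffices that the panel must be nonempty. □

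### S2.2 Pure cells

*Proof of Theorem 3(a).* Apply eq.(S2) with $d$ a large multiple of $1/\rho$. Each entry of $Z$ changes by at most $\Delta(Z)/8$, so $\Delta(Z_w)\ge3\Delta(Z)/4$. Adding $K$ linearly independent genes with sufficiently small weights makes $Z_w$ nonsingular and keeps $\Delta(Z_w)\ge\Delta(Z)/2$. Carathéodory's theorem again gives the alternative bound $O(K^2)$. Now apply Theorem S1 of Zhu et al. (2018) to $Z_w$. □

*Proof of Theorem 3(b).* Let $b=\lfloor\min\{1/(6\rho),K/3\}\rfloor\ge4$. Form $\lfloor K/(3b)\rfloor$ blocks, each with types $\mathsf L_i,\mathsf R_i,\mathsf T_i$ for $i\le b$. Put $a=\sqrt{1+1/b}$ and $a'=(2-1/b)/a$. Each block has the following genes.

- One common gene has level $a$ in every $\mathsf L_i$ and level $a'$ in every $\mathsf R_j$.
- For each $i,j\le b$, gene $(i,j)$ has level $b^{-1/2}$ in $\mathsf L_i$ and $\mathsf R_j$, and level $2b^{-1/2}$ in $\mathsf T_i$.
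- Each $\mathsf R_j$ and each $\mathsf T_i$ has a private gene with level one.

Each leftover type also receives a private gene with level one. All other levels are zero.

In a vanishing linear combination of the centers, the private genes force all coefficients except those of the $\mathsf L_i$ to be zero. The genes $(i,1)$ then force the rest to be zero. So $Z$ is nonsingular.

The diagonal entries for $\mathsf L_i,\mathsf R_j,\mathsf T_i$ are $2+1/b$, $2+a'^2\in[4,6]$ and $5$. The nonzero off-diagonal entries are
$$Z_{\mathsf L_i\mathsf L_{i'}}=1+1/b,\qquad Z_{\mathsf L_i\mathsf R_j}=Z_{\mathsf L_i\mathsf T_i}=2,\qquad Z_{\mathsf R_j\mathsf R_{j'}}=a'^2,\qquad Z_{\mathsf R_j\mathsf T_i}=2/b.$$
Thus $\Delta(Z)=1/b\ge\rho\max_kZ_{kk}$.

Suppose that a pure cell of type $k$ has a well-defined score of one under $w$. Its largest similarity is attained at a pure cell, say of type $l$. All ratios in its score equal one, so $(Z_w)_{kl}$ is positive and at least $(Z_w)_{ll}$. Cauchy–Schwarz then gives $(Z_w)_{kl}\le(Z_w)_{kk}$. Therefore $(Z_w)_{kk}$ is positive and is the maximum of row $k$.

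Apply this to $k=\mathsf L_i$. Let $w_0$ be the weight of the common gene, and put $o_i=b^{-1}\sum_jw_{ij}$. The diagonal entry is $(1+1/b)w_0+o_i$. The entries at $\mathsf T_i$ and $\mathsf R_j$ are $2o_i$ and $(2-1/b)w_0+w_{ij}/b$. Comparing them with the diagonal gives, for every $j$,
$$(1-2/b)w_0+w_{ij}/b\le o_i\le(1+1/b)w_0.$$
If $w_0=0$, the diagonal entry vanishes, which is impossible. So $w_0>0$, and
$$w_{ij}\le3w_0\quad\text{for all }j,\qquad\sum_jw_{ij}\ge(b-2)w_0.$$
At least $(b-2)/3\ge b/6$ of the genes $(i,\cdot)$ must therefore be selected. These sets of genes are disjoint for different types $\mathsf L_i$, and there are at least $K/6$ such types. The panel has size at least $Kb/36\gtrsim K\min\{1/\rho,K\}$. □
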